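# Inferring forces from heat: convexity and a universal set of multipliers in Maximum Caliber

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum Caliber and Schrödinger bridges select the law closest to a prior among those that reproduce measured averages. Heat is not such an average, since it is computed from the forces that are being inferred. We ask what a heat measurement costs in relative entropy, and when it singles out a model. We treat overdamped diffusions in a periodic box, with constant noise, a smooth prior, and groups of coordinates attached to separate baths. Although the constraints are not convex, the optimal cost is a convex function of the measured heats. Its Lagrange multipliers $\lambda_i$ lie in a set that depends only on the number of baths. With $\kappa_i=\sqrt{1+4\lambda_i}$, this set is given by $0\le\kappa_i\le3$ and $|\kappa_i-\kappa_j|\le2$. The bound $\kappa_i\le3$ is dropped when smooth positive endpoint densities are prescribed. Every interior point is a multiplier and selects a unique model. For a single bath, this model is smooth and is given by a Schrödinger system with rescaled friction. For a single bath and free endpoints, we also find two thresholds for the measured heat. Below the first there is no optimal model. Above the second there are infinitely many, and none derives from a potential. Both thresholds are infinite for an open dense set of prior initial densities.

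## I. Introduction

Schrödinger's problem of 1931 concerns a cloud of diffusing particles that is found where its equations of motion say it should not be. His answer amounts to replacing the prior law $Q$ on paths by the law that agrees with the observations and has the least relative entropy [1]. Jaynes's principle of Maximum Caliber [2] applies the same rule to averages along paths. Movilla Miangolarra, Eldesoukey and Georgiou [3] joined the two and showed how a measured average leads to an updated potential landscape.

Now place the cloud in a calorimeter, and suppose that the reading disagrees with the prior. Heat is computed from the forces, which are themselves being inferred. The same is true of work once the inferred landscape varies in time, because that variation does work of its own. Reference [3] calls such currents *coupled* and leaves their treatment open. They depend nonlinearly on the model, and the models that match a given reading do not form a convex set.

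This suggests the following question. *How much relative entropy does it take to change the heat that a model delivers to each of its baths, and when does a reading select a model?*

For overdamped diffusions in a periodic box, with constant noise and a smooth prior, much of the answer does not depend on the prior. We show that the least cost is convex in the measured heats, and we find the closure of the set of its slopes. With one bath and free endpoints, each extra $k_BT$ released costs at most $1/4$, and each extra $k_BT$ absorbed costs at most $2$. Both rates are approached for large discrepancies. With several baths there is a third rate, set by one coordinate acting as a Maxwell demon on another.

Several earlier ideas enter. Minimizing heat between two densities is an optimal transport problem [4], which can be viewed as a generalized bridge [5]. The cost of a classical bridge is kinetic energy plus Fisher information [6], and changing their relative weight changes the effective noise [7]. Section IV builds on this observation. The factor $1/4$ is familiar from rescaling currents in uncertainty relations [8], and the exchange of information between coordinates is described in [9]. Our convexity proof uses the translation method of composite materials [10]: a null Lagrangian gives lower bounds, and fine oscillations attain them. These works do not impose the inferred model's own heat as a constraint. To our knowledge, the convexity theorem, the set of multipliers and the two thresholds are new.

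Section II formulates the problem. Section III treats any number of baths. Section IV gives the Schrödinger system and the thresholds for one bath, and Section V works out examples.

## II. Heat as a coupled current

### A. Models and measurements

Let $M$ be a periodic box in $\mathbb R^n$. The prior $Q$ is the law of
$$
dX_t=\alpha(t,X_t)\,dt+\sqrt2\,dB_t,\qquad X_0\sim q_0,\qquad t\in[0,T],
$$
where $\alpha$ and $q_0>0$ are smooth. The coordinates are split into $k\ge1$ nonempty groups, one for each bath. A subscript $i$ on a vector of $\mathbb R^n$ denotes its part in group $i$. Baths with different constant temperatures and frictions reduce to this form by rescaling each group. Heat is then counted in units of that bath's thermal energy.

Write $\iint$ for integration over $[0,T]\times M$, and let $\mathcal E(p)=\int p\log p$. A *model* $P=(p,J)$ is a weakly continuous curve of probability densities $p_t$, together with a flux $J$, such that
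$$
\partial_tp+\nabla\cdot J=0,\qquad \mathcal E(p_0)<\infty,\qquad 
\mathcal A(P):=\iint\frac{|J|^2+|\nabla p|^2}{p}<\infty .
$$
It is *smooth* if $p$ and $J$ are smooth and $p>0$. Put
$$
v=J/p,\qquad s=\nabla p/p,\qquad \beta=v+s .
$$
Then $p$ solves the Fokker–Planck equation with drift $\beta$. The corresponding diffusion has relative entropy [11]
$$
H(P)=\int p_0\log\frac{p_0}{q_0}+\frac14\iint|\beta-\alpha|^2p \tag{1}
$$
with respect to $Q$. The mean heat that it releases into bath $i$ is [12]
$$
\mathcal Q_i(P)=\iint\beta_i\cdot J_i=\iint v_i\cdot(v_i+s_i)\,p .
$$
To cover work as well, we let the measured quantities be
$$
W_i(P)=\mathcal Q_i(P)+\iint\big(j^{(i)}p+A^{(i)}\cdot J\big), \tag{2}
$$
with given smooth functions $j^{(i)}$ and vector fields $A^{(i)}$.

We treat two problems together. In the *free problem*, all models compete. In the *bridge problem*, $p_0$ and $p_T$ must equal given smooth positive densities $p_0^{\rm exp}$ and $p_T^{\rm exp}$. In either case, the cost of a reading $w\in\mathbb R^k$ is
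$$
I(w)=\lim_{\varepsilon\downarrow0}\ \inf\{H(P):|W(P)-w|<\varepsilon\}. \tag{3}
$$
A model is *optimal for $w$* if $W(P)=w$ and $H(P)=I(w)$. We will see that the tolerance $\varepsilon$ can be omitted in the interior of $\{I<\infty\}$.

### B. Three facts about models

Convergence of models means weak convergence of $J$ and of each $p_t$. For a nonnegative quadratic form $R$, the functional
$$
\iint R(J,\nabla p)/p \tag{4}
$$
is convex, homogeneous of degree one and lower semicontinuous [13]. The functional $\mathcal E$ is strictly convex, lower semicontinuous and bounded below.

**(F1)** *Every model is a limit of smooth models along which $H$ and $W$ converge. In the bridge problem, these can be given the prescribed endpoints.*

Convolve $(p,J)$ in space with a heat kernel. By Jensen's inequality and lower semicontinuity, (4) and each $\mathcal E(p_t)$ converge as the kernel shrinks. Every quadratic form is a difference of nonnegative ones, so $H$ and $W$ converge. The convolved density is bounded below, and its flux lies in $L^2(0,T;C^2)$. Approximate this flux by smooth ones in that space, and recover the density from the continuity equation. This gives smooth models $(p^N,J^N)$.

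In the bridge problem, their endpoints converge in $C^1$. Fix $\theta\in(0,1)$. Let $r^N$ interpolate linearly in time between $p_0^{\rm exp}-(1-\theta)p_0^N$ and $p_T^{\rm exp}-(1-\theta)p_T^N$, with flux $-\nabla\Delta^{-1}\partial_tr^N$. For large $N$, this pair has positive density and action $O(\theta)$. Adding it to $(1-\theta)(p^N,J^N)$ restores the endpoints. Since (4) is subadditive and lower semicontinuous, it converges along a diagonal sequence with $\theta\to0$.

**(F2)** *Every model satisfies*
$$
\mathcal E(p_t)-\mathcal E(p_0)=\int_0^t\!\!\int v\cdot s\,p. \tag{5}
$$
This is the chain rule for the convolved model. Both sides converge by the preceding argument, applied on $[0,t]$.

**(F3)** *A sequence of models with bounded $H$ has a subsequence that converges to a model.*

By (1), both $\mathcal E(p_0)$ and $\iint|\beta|^2p$ are bounded. By (5),
$$
\mathcal A=\iint|\beta|^2p+2\mathcal E(p_0)-2\mathcal E(p_T)
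$$
is bounded too, and hence so are the $\mathcal E(p_t)$. The curves are therefore weakly equicontinuous and the fluxes have bounded mass. Any limit is a model by lower semicontinuity.

## III. Maximum Caliber with measured heat

### A. The Lagrangian

For $\lambda\in\mathbb R^k$, let
$$
\mathcal L_\lambda=H+\lambda\cdot W,\qquad \Phi(\lambda)=\inf_P\mathcal L_\lambda(P).
$$
When $\lambda_i\ge-1/4$, put $\kappa_i=\sqrt{1+4\lambda_i}$. The quadratic terms belonging to group $i$ are
$$
\tfrac14|v_i+s_i|^2+\lambda_iv_i\cdot(v_i+s_i)
=\tfrac14\big[\kappa_i^2|v_i|^2+(1+\kappa_i^2)\,v_i\cdot s_i+|s_i|^2\big].
$$
This form is indefinite whenever $\lambda_i\neq0$. However, (5) lets us move any multiple $c$ of $v\cdot s$ to the endpoints:
$$
\begin{aligned}
\mathcal L_\lambda={}&(1-c)\,\mathcal E(p_0)+c\,\mathcal E(p_T)+\ell(P)\\
&+\frac14\sum_i\iint\big[\kappa_i^2|v_i|^2+(1+\kappa_i^2-4c)\,v_i\cdot s_i+|s_i|^2\big]p .
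\end{aligned}\tag{6}
$$
Here $\ell$ is linear in $(p_0,p,J)$, with smooth coefficients.

The form for group $i$ is now nonnegative exactly when
$$
(\kappa_i-1)^2\le4c\le(\kappa_i+1)^2 .
$$
One value of $c$ serves all groups exactly when $|\kappa_i-\kappa_j|\le2$ for all $i,j$. In the free problem we also need $c\le1$, so that the initial term is convex. This requires $\kappa_i\le3$. We are led to the set
$$
\mathcal K=\begin{cases}
\{\lambda:\ 0\le\kappa_i\le3,\ |\kappa_i-\kappa_j|\le2\}&\text{(free problem)},\\[2pt]
\{\lambda:\ 0\le\kappa_i,\ |\kappa_i-\kappa_j|\le2\}&\text{(bridge problem)}.
\end{cases}\tag{7}
$$
For $\lambda\in\mathcal K$, the Lagrangian is convex and lower semicontinuous in $(p,J)$. For interior $\lambda$, we can choose $c$ so that all the forms are positive definite, with $0<c<1$ in the free problem.

Let $\mathbf 1_i$ be the standard basis of $\mathbb R^k$. The set $\mathcal K$ is the intersection of the half-spaces $h+\lambda\cdot\delta\ge0$, where $(h,\delta)$ ranges over
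$$
\begin{aligned}
&\text{(a)}\quad \big(\tfrac14,\ \mathbf 1_i\big),\\
&\text{(b)}\quad \big(2,\ -\mathbf 1_i\big)\quad\text{(free problem only)},\\
&\text{(c)}\quad \big(\tfrac12(\tau+1)^2,\ (\tau+2)\mathbf 1_j-\tau\mathbf 1_i\big),\qquad i\ne j,\ \tau>0 .
\end{aligned}\tag{8}
$$
Indeed, (a) says $\lambda_i\ge-1/4$, and (b) says $\kappa_i\le3$. Inequality (c) reads
$$
\kappa_i^2\le\kappa_j^2+4+2\tau+2\kappa_j^2/\tau,
$$
and the infimum of the right-hand side over $\tau$ is $(\kappa_j+2)^2$. In particular, $\mathcal K$ is convex.

### B. Three ways to change the heat

We now show that each vector in (8) describes a perturbation of the dynamics. Precisely, for every smooth model $P$ and every positive multiple $z$ of a vector in (8), there are smooth models $P_N$ with
$$
(H,W)(P_N)\to(H,W)(P)+z. \tag{9}
$$
In cases (a) and (c), the endpoints are unchanged.

All three constructions have the form
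$$
(J_N,\nabla p_N)=(J,\nabla p)+g_N\,(\xi,\zeta)+o(1)\quad\text{in }L^2,
$$
with constant vectors $\xi,\zeta$ and scalar functions $g_N$ tending weakly to zero in $L^2$. The densities $p_N$ stay bounded above and away from zero, and converge almost everywhere to $p$. Moreover, $\iint g_N^2/p_N$ has a limit $m$. Terms linear in $g_N$ then vanish in the limit. The space-time integrals in $H$ and $W_i$ therefore increase by
$$
\tfrac m4|\xi+\zeta|^2\qquad\text{and}\qquad m\,\xi_i\cdot(\xi_i+\zeta_i), \tag{10}
$$
respectively. Below, $y$ is a coordinate in group $i$, with unit vector $\mathbf u$ and period $2\pi/\omega$.

**(a) Shaking.** For $N\in(\pi/T)\mathbb N$ and an amplitude $a$, take
$$
p_N=p+\frac{a\omega}N\sin\omega y\,\sin Nt,\qquad 
J_N=J+a\,\mathbf u\cos\omega y\,\cos Nt .
$$
Here $(\xi,\zeta)=(\mathbf u,0)$, and $m$ is a positive multiple of $a^2$. Equation (10) gives $z=m(\frac14,\mathbf 1_i)$.

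**(b) Slow release of an initial fluctuation.** Let $r(t,y)$ solve $3\partial_tr=\partial_y^2r$ on the circle, with smooth positive initial data of mean one. Let $\eta$ be the initial mean of $r\log r$, which can be any positive number. Let $R$ be the primitive in $y$ of $r-1$ with mean zero. Define
$$
\Psi_N=\frac pN\,R(N^2t,Ny),\qquad p_N=p+\partial_y\Psi_N,\qquad J_N=J-\mathbf u\,\partial_t\Psi_N .
$$
Then $p_N=p\,r(N^2t,Ny)+O(1/N)$. Since $R$ and its derivatives decay exponentially in time, the required form holds with
$$
g_N=Np\,(\partial_yr)(N^2t,Ny),\qquad(\xi,\zeta)=(-\mathbf u/3,\mathbf u).
$$
The limit $m$ is the integral over $t>0$ of the mean of $(\partial_yr)^2/r$, which equals $3\eta$. The initial densities converge weakly to $p_0$, while their entropies $\mathcal E$ converge to $\mathcal E(p_0)+\eta$. Thus $H$ gains $\eta+\eta/3$ and $W_i$ gains $-2\eta/3$. This gives $z=\frac{2\eta}3(2,-\mathbf 1_i)$.

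**(c) A Maxwell demon.** Let $\mathbf u'$ be a coordinate vector in group $j\neq i$, and put
$$
\xi=-\frac{\mathbf u}{\sqrt{\tau+2}}+\frac{\mathbf u'}{\sqrt\tau},\qquad
\zeta=\sqrt{\tau+2}\,\mathbf u+\sqrt\tau\,\mathbf u' .
$$
These vectors are orthogonal. For a dense set of $\tau$, the function $\sin(N\zeta\cdot x)$ is periodic on $M$ along a sequence of real numbers $N\to\infty$. With a smooth amplitude $a(t)$ vanishing at $0$ and $T$, take
$$
p_N=p+\frac aN\sin(N\zeta\cdot x),\qquad
J_N=J+\Big(a\,\xi+\frac{\dot a\,\zeta}{N^2|\zeta|^2}\Big)\cos(N\zeta\cdot x).
$$
The continuity equation holds because $\xi\cdot\zeta=0$. Here $m=\iint a^2/(2p)$, and (10) gives
$$
z=\frac{m(\tau+1)}{\tau(\tau+2)}\Big(\tfrac12(\tau+1)^2,\ (\tau+2)\mathbf 1_j-\tau\mathbf 1_i\Big).
$$
The remaining $\tau$ follow by a diagonal argument. Physically, the density carries fine oblique stripes and the particles flow along them, drawing heat from bath $i$ and releasing more into bath $j$.

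### C. Convexity and the Lagrange multipliers

Call $\lambda$ a *multiplier* for $w$ if $I(w)<\infty$ and $I(w)+\lambda\cdot w=\Phi(\lambda)$. Equivalently, $-\lambda$ is a subgradient of $I$ at $w$. Define
$$
I_\infty(\delta)=\sup_{\lambda\in\mathcal K}(-\lambda\cdot\delta).
$$

**Theorem 1.** *In the setting of Section II, the following hold for both the free problem and the bridge problem.*

1. *The cost $I$ is convex, $\Phi=-\infty$ outside $\mathcal K$, and*
$$
I(w)=\sup_{\lambda\in\mathcal K}\{\Phi(\lambda)-\lambda\cdot w\}.
$$
2. *For $\lambda$ in the interior of $\mathcal K$, the Lagrangian has a unique minimizer $P_\lambda$. The only reading with multiplier $\lambda$ is $W(P_\lambda)$, and $P_\lambda$ is its only optimal model.*
3. *Whenever $I(w)<\infty$, for every $\delta\in\mathbb R^k$,*
$$
I(w+\delta)\le I(w)+I_\infty(\delta),\qquad \lim_{t\to\infty}\frac{I(w+t\delta)}t=I_\infty(\delta).
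$$

*Proof.* The epigraph $\mathcal S$ of $I$ is the closure of $\{(h,W(P)):h\ge H(P)\}$. Let $\mathcal C$ be the closed convex cone generated by $(1,0)$ and the vectors (8). By (F1) and (9), $\mathcal S$ is stable under adding a positive multiple of any generator. Hence
$$
\mathcal S+\mathcal C\subset\mathcal S. \tag{11}
$$
We also have
$$
\mathcal C=\{(h,\delta):h+\lambda\cdot\delta\ge0\ \text{for all }\lambda\in\mathcal K\}. \tag{12}
$$
The inclusion from left to right follows from (8). Conversely, if $z\notin\mathcal C$, some functional $(t,\mu)$ is nonnegative on $\mathcal C$ and negative at $z$. Necessarily $t\ge0$. Increasing $t$ slightly preserves both properties, so we may take $t>0$. Then $\mu/t\in\mathcal K$, and $z$ is not in the right-hand side.

Now take two models $P,P'$, and let $\bar P$ be their average in $(p,J)$. Since $\mathcal L_\lambda$ is convex for every $\lambda\in\mathcal K$, (12) gives
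$$
\tfrac12(H,W)(P)+\tfrac12(H,W)(P')-(H,W)(\bar P)\in\mathcal C .
$$
By (11), the average of the two points $(H,W)$ lies in $\mathcal S$. Thus $\mathcal S$ is closed and midpoint convex, hence convex.

If $\lambda\notin\mathcal K$, the functional $(1,\lambda)$ is negative on a generator, so $\Phi(\lambda)=-\infty$ by (11). Since $\Phi(\lambda)=\inf_w\{I(w)+\lambda\cdot w\}$, Fenchel–Moreau duality completes part 1.

For interior $\lambda$, choose $c$ as after (7). We have $|\ell(P)|\le C(1+\sqrt{\mathcal A})$. Thus $\mathcal L_\lambda$ is bounded below, and minimizing sequences have bounded $\mathcal A$ and $\mathcal E(p_0)$, hence bounded $H$. A minimizer exists by (F3) and lower semicontinuity.

Suppose that $P$ and $P'$ are both minimizers. Each convex term in (6) must give equality at their average $\bar P$. Therefore $p_0=p_0'$, and $(v,s)=(v',s')$ almost everywhere on the set where both densities are positive. It follows that
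$$
2\,\bar v\cdot\bar s\,\bar p=v\cdot s\,p+v'\cdot s'\,p'.
$$
By (5), the quantity $\mathcal E(p_t)+\mathcal E(p_t')-2\mathcal E(\bar p_t)$ is constant in time, and hence zero. Strict convexity gives $p=p'$, and then $J=J'$.

Clearly $\lambda$ is a multiplier for $W(P_\lambda)$. If it is a multiplier for $w$, choose models with $(H,W)\to(I(w),w)$. They form a minimizing sequence for $\mathcal L_\lambda$, so a subsequence converges to $P_\lambda$. Lower semicontinuity of $\mathcal L_{\lambda\pm\varepsilon\mathbf 1_i}$, for small $\varepsilon$, gives $\pm W_i(P_\lambda)\le\pm w_i$. Hence $w=W(P_\lambda)$. Every optimal model for this reading minimizes $\mathcal L_\lambda$, which proves part 2.

Finally, if $I_\infty(\delta)$ is finite, then $(I_\infty(\delta),\delta)\in\mathcal C$ by (12). This gives the upper bound in part 3. The lower bound follows from $I(w+t\delta)\ge\Phi(\lambda)-\lambda\cdot(w+t\delta)$, since $\Phi$ is finite on the interior of $\mathcal K$. ∎

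The tolerance in (3) can now be removed when $w$ is interior to $\{I<\infty\}$. In the free problem this covers every $w$, by part 3. Let $w'=w-\varepsilon(1,\dots,1)$, and choose a smooth model with $|W-w'|<\varepsilon/2$ and $H\le I(w')+\varepsilon$. Shake all groups at once, with strengths $m_i\in[0,2\varepsilon]$. The resulting $W$ is continuous in these strengths, and (9) holds uniformly. For large $N$, the Poincaré–Miranda theorem gives strengths for which $W=w$ exactly. The cost is at most $I(w')+O(\varepsilon)$, which tends to $I(w)$.

### D. Scope & Significance

**Hidden degrees of freedom.** Suppose that there are two groups and only the heat of the first is measured. The cost is $\inf_{w_2}I(w_1,w_2)$, and the relevant multipliers have $\lambda_2=0$, that is, $\kappa_2=1$. By (7), they satisfy $-1/4\le\lambda_1\le2$, even when the endpoints are prescribed. Every value of the visible heat then has finite cost. In construction (c) with $\tau=1$, the hidden coordinate releases three units for each unit absorbed from the visible bath, at a cost of $2$.

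**Estimating heat from trajectories.** Let $\widehat W_N$ be an estimator based on $N$ independent trajectories that is consistent under every smooth model. For any event $B$, the data-processing inequality gives
$$
NH(P)\ge P^{\otimes N}(B)\log\frac1{Q^{\otimes N}(B)}-\log2 .
$$
Following Bahadur [14], take $B=\{|\widehat W_N-W(Q)-\delta|<\varepsilon\}$ and a nearly optimal smooth model of the free problem. Then
$$
\liminf_{N\to\infty}\frac1N\log Q^{\otimes N}(B)\ge-I(W(Q)+\delta)\ge-I_\infty(\delta).
$$
For one bath, no such estimator has an error exponent above $d/4$ for overestimating the heat by $d$, or above $2d$ for underestimating it.

## IV. A Schrödinger system for a single bath

From now on, until Section V, let $k=1$ and
$$
W=\mathcal Q+\int e_Tp_T-\int e_0p_0,
$$
with given smooth functions $e_0,e_T$. By the continuity equation, this has the form (2). If $e_0=e_T=0$, it is the heat. If $e_0$ and $e_T$ are the potential energies before and after the experiment, it is the total work, including that of the inferred forces.

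### A. A stochastic control perspective

For $\kappa>0$, choose $c=(\kappa-1)^2/4$. The bracket in (6) becomes $|u|^2$, where $u=\kappa v+s$. The continuity equation reads
$$
\kappa\,\partial_tp=-\nabla\cdot(up)+\Delta p. \tag{13}
$$
Thus $u$ is the force that would produce the same flow if the friction were multiplied by $\kappa$. After integration by parts, the space-time part of (6) is
$$
\iint\Big[\tfrac14\big|u-\tfrac\alpha\kappa\big|^2+V_\kappa\Big]p,\qquad
V_\kappa=\tfrac14(1-\kappa^{-2})|\alpha|^2+\tfrac12(1-\kappa^{-1})\nabla\cdot\alpha .
$$
Consider the linear equations
$$
\begin{aligned}
\kappa\,\partial_t\varphi&=-\kappa^{-1}\alpha\cdot\nabla\varphi-\Delta\varphi+V_\kappa\varphi,\\
\kappa\,\partial_t\hat\varphi&=-\kappa^{-1}\nabla\cdot(\alpha\hat\varphi)+\Delta\hat\varphi-V_\kappa\hat\varphi .
\end{aligned}\tag{14}
$$
For a smooth positive solution $\varphi$ of the first equation, (13) gives
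$$
\kappa\frac d{dt}\int p\log\varphi=\int\Big[\big(u-\tfrac\alpha\kappa\big)\cdot\nabla\log\varphi-|\nabla\log\varphi|^2+V_\kappa\Big]p .
$$
Completing the square, we obtain for every model
$$
\begin{aligned}
\mathcal L_\lambda={}&\int p_0\log\frac{p_0^{1-c}}{q_0e^{\lambda e_0}\varphi_0^\kappa}
+\int p_T\log\big(p_T^c\,e^{\lambda e_T}\varphi_T^\kappa\big)\\
&+\frac14\iint\big|u-\tfrac\alpha\kappa-2\nabla\log\varphi\big|^2p .
\end{aligned}\tag{15}
$$
In the free problem, this suggests the boundary conditions
$$
(\varphi_0\hat\varphi_0)^{1-c}\propto q_0e^{\lambda e_0}\varphi_0^\kappa,\qquad
(\varphi_T\hat\varphi_T)^c\propto e^{-\lambda e_T}\varphi_T^{-\kappa}. \tag{16}
$$
In the bridge problem we impose instead $\varphi_0\hat\varphi_0=p_0^{\rm exp}$ and $\varphi_T\hat\varphi_T=p_T^{\rm exp}$.

**Theorem 2.** *For a single bath, let $0<\kappa<3$ in the free problem, or $\kappa>0$ in the bridge problem. System (14), with the corresponding boundary conditions, has a smooth positive solution with $\int\varphi\hat\varphi=1$. The model $P_\lambda$ has density $p=\varphi\hat\varphi$ and drift*
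$$
\beta=\frac\alpha{\kappa^2}+\Big(1+\frac1\kappa\Big)\nabla\log\varphi+\Big(1-\frac1\kappa\Big)\nabla\log\hat\varphi. \tag{17}
$$

*Proof.* The equations (14) are adjoint, and they have a smooth positive kernel $K_\kappa$:
$$
\varphi_0(x)=\int K_\kappa(x,y)\varphi_T(y)\,dy,\qquad
\hat\varphi_T(y)=\int\hat\varphi_0(x)K_\kappa(x,y)\,dx .
$$
Start with a probability measure in place of $\varphi_T$. Compute $\varphi_0$, then $\hat\varphi_0$ from the initial condition, and then $\hat\varphi_T$. Solve the final condition for a new $\varphi_T$ and normalize it. In the free problem these steps are possible because $1-c>0$ and $c+\kappa>0$.

This defines a weakly continuous map of the probability measures on $M$ into themselves, with smooth positive values. It has a fixed point by the Schauder–Tychonoff theorem. The mass $\int\varphi\hat\varphi$ is conserved. In the free problem we rescale $\hat\varphi$ to make it one. In the bridge problem it is already one, which fixes the constant in the final condition.

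The product $p=\varphi\hat\varphi$ solves (13) with $u=\alpha/\kappa+2\nabla\log\varphi$, so the last term of (15) vanishes. In the bridge problem the other two terms are fixed. In the free problem, (16) makes them, up to constants, $1-c$ and $c$ times the relative entropies with respect to $\varphi_0\hat\varphi_0$ and $\varphi_T\hat\varphi_T$. This model therefore minimizes $\mathcal L_\lambda$, and equals $P_\lambda$ by Theorem 1. Finally, $\beta=(u-s)/\kappa+s$ gives (17). ∎

### B. The two thresholds

Consider the free problem, and write $w(\kappa)=W(P_\lambda)$. By convexity of $I$, this function is nonincreasing. Put
$$
w_-=\lim_{\kappa\uparrow3}w(\kappa),\qquad w_+=\lim_{\kappa\downarrow0}w(\kappa).
$$
When $\alpha=-\nabla U$ for a smooth periodic potential $U(t,x)$, let $\sqrt{\rho_t}$ be the positive normalized ground state of
$$
-\Delta+\tfrac14|\nabla U|^2-\tfrac12\Delta U-\tfrac12\partial_tU. \tag{18}
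$$
It is smooth in $(t,x)$, since the lowest eigenvalue is simple. Let $\chi$ solve $\partial_t\rho+\nabla\cdot(\rho\nabla\chi)=0$, and define probability densities
$$
\mu_0\propto\big(q_0^4\,e^{2U(0,\cdot)-e_0}\big)^{1/3},\qquad \mu_T\propto e^{\,e_T-2U(T,\cdot)}.
$$

**Theorem 3.** *In the free problem with a single bath, the following hold.*

1. *For $w_-<w<w_+$, the optimal model is unique and is given by Theorem 2. The cost is affine with slope $-2$ below $w_-$, and with slope $1/4$ above $w_+$.*
2. *For $w<w_-$, there is no optimal model.*
3. *The threshold $w_+$ is finite if and only if $\alpha=-\nabla U$, $\rho_0=\mu_0$ and $\rho_T=\mu_T$. In that case $w_+=W(\rho,\rho\nabla\chi)$. The optimal models for $w\ge w_+$ are exactly*
$$
(\rho,\ \rho\nabla\chi+J^\perp),\qquad \nabla\cdot J^\perp=0,\qquad\iint|J^\perp|^2/\rho=w-w_+ .
$$
*For $w>w_+$, none of them has a gradient drift.*
4. *For fixed $\alpha,e_0,e_T$, there is a set of densities $q_0$, open and dense in the $C^\infty$ topology, on which $w_-=-\infty$ and $w_+=\infty$.*

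*Proof.* **Part 1.** The cost is finite and convex, and its subgradients lie in $[-2,1/4]$. By their monotonicity, a reading strictly between two values $w(\kappa)$ has an interior multiplier, so Theorem 1 applies. For the same reason, the only subgradient is $-2$ below $w_-$ and $1/4$ above $w_+$.

**Part 2.** Suppose that $w_-$ is finite. As $\kappa\uparrow3$, we have $H(P_\lambda)\to I(w_-)$. By (F3), a subsequence converges to a model $P^*$ with $H(P^*)\le I(w_-)$.

For $\kappa\in[1,3]$, the kernels $K_\kappa$ are uniformly positive and bounded in every $C^l$. The same is true of the normalized functions $\hat\varphi_T$ and, by (16), of the normalized $\varphi_T$. Along a further subsequence, $\varphi$ therefore converges smoothly to a positive solution of the first equation in (14) with $\kappa=3$. Denote the limit again by $\varphi$, and put
$$
g=\log q_0+2e_0+3\log\varphi_0 .
$$
By (16), the initial densities are proportional to $\exp[g_\kappa/(1-c)]$, where $g_\kappa\to g$ uniformly and $c\uparrow1$. Thus $p_0^*$ is concentrated on the set where $g$ is maximal. Passing to the limit in the other relations gives
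$$
p_T^*\propto e^{-2e_T}\varphi_T^{-3},\qquad 3J^*+\nabla p^*=(\alpha/3+2\nabla\log\varphi)\,p^* .
$$

For $\kappa=3$, the first term of (15) is $-\int g\,p_0$. So $P^*$ minimizes each of the three terms separately, and any other minimizer of $H+2W$ must do the same. Its density then solves (13) with the same smooth $u$ and the same final value. Such solutions are smooth for $t>0$. By backward uniqueness for linear parabolic equations with smooth coefficients [15], the other minimizer equals $P^*$.

The minimum of $H+2W$ is $I(w_-)+2w_-$. Since $H(P^*)\le I(w_-)$, we have $W(P^*)\ge w_-$. An optimal model for $w<w_-$ would also minimize $H+2W$, and so would equal $P^*$. This is a contradiction.

**Part 3.** Put $G=H-W/4=\mathcal L_{-1/4}$. The function $I(w)-w/4$ has infimum $\inf G$. It decreases strictly below $w_+$ and is constant from $w_+$ on.

In (6), with $\kappa=0$ and $c=1/4$, the flux enters $G$ at fixed $p$ only through $-\frac12\iint\alpha\cdot J$. If $\alpha$ is not a gradient, adding large divergence-free fluxes drives $G$ to $-\infty$. Hence $w_+=\infty$.

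If $\alpha=-\nabla U$, the continuity equation gives
$$
\begin{aligned}
G={}&\frac34\int p_0\log\frac{p_0}{\mu_0}+\frac14\int p_T\log\frac{p_T}{\mu_T}\\
&+\iint\Big[\tfrac14|s+\nabla U|^2-\tfrac12\partial_tU\Big]p+\text{const}.
\end{aligned}
$$
At each time, the last spatial integral is the Rayleigh quotient of (18) at $\sqrt{p_t}$. The infimum of $G$ is the sum of the separate minima. Indeed, we can join $\mu_0$ to $\rho$, and $\rho$ to $\mu_T$, by linear interpolation over arbitrarily short times. Since models are continuous in time, the infimum is attained exactly when $\rho_0=\mu_0$ and $\rho_T=\mu_T$. The minimizers are then all models with density $\rho$.

Every minimizer of $G$ has $W\ge w_+$, so its existence makes $w_+$ finite. Conversely, if $w_+$ is finite, take models with $(H,W)\to(I(w_+),w_+)$. By (F3) and lower semicontinuity, a limit minimizes $G$ and has $H\le I(w_+)$, hence $W\le w_+$. Thus $w_+$ is the least value of $W$ among the minimizers.

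At fixed density $\rho$, (5) shows that $W=\iint|J|^2/\rho+\text{const}$. The decomposition $J=\rho\nabla\chi+J^\perp$ is orthogonal for this norm, which gives the stated description. If $\beta$ is a gradient, so is $J^\perp/\rho$. It is then orthogonal to the divergence-free field $J^\perp$, which must vanish.

**Part 4.** By part 3, at most one $q_0$ makes $w_+$ finite. Suppose that $w_-$ is finite. The density $p_0^*$ is carried by a level set of $g$, so this set has positive measure. All derivatives of a smooth function vanish almost everywhere on a level set.

The kernel formula bounds every derivative of $\log\varphi_0$ by a constant depending only on $\alpha$. Fix a coordinate $y$. There are therefore constants $C_l$, independent of $q_0$, such that at some point $x$,
$$
|\partial_y^l\log q_0(x)|\le C_l\qquad\text{for all }l\ge1. \tag{19}
$$
Densities with this property form a closed set, since $M$ is compact. To see that it has empty interior, we use the familiar construction of nowhere analytic functions. Add $N^{1/2-l}\sin(N\omega y)$ to $\log q_0$ and normalize. As $N\to\infty$, the change tends to zero in $C^{l-1}$, while (19) fails at every point at order $l$ or $l+1$. Since $l$ is arbitrary, the claim follows. ∎

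### C. Scope & Significance

The currents $j(t,x)$ of [3] add a gradient to the drift. By (17), a heat measurement also multiplies every circulation of the prior force by the common factor $\kappa^{-2}$. If the prior derives from a potential $U$, the inferred landscape is
$$
U^{\rm post}=\kappa^{-2}U-(1+\kappa^{-1})\log\varphi-(1-\kappa^{-1})\log\hat\varphi .
$$

In the bridge problem, heat and the entropy production $\iint|v|^2p$ differ by a constant, so Theorem 2 covers both. If $\alpha=-\nabla U$ is independent of time, the substitution $\varphi=e^{(1/\kappa-1)U/2}\tilde\varphi$ turns (14) into the classical Schrödinger system in the time variable $t/\kappa$. The inferred densities are then those of the classical bridge of duration $T/\kappa$, replayed over $[0,T]$.

## V. Examples

All three examples concern the free problem.

### A. A prior in equilibrium

Let $\alpha=-\nabla U(x)$ and $q_0\propto e^{-U}$. Let $W_i=\iint(\beta_i+\nabla_iU)\cdot J_i$ be the work done on group $i$ by the inferred extra force. Repeat the derivation of (6) with $s$ replaced by $\nabla\log(p/q_0)$, and $\mathcal E$ by relative entropy with respect to $q_0$. The linear term disappears, so $\mathcal L_\lambda\ge0$ for $\lambda\in\mathcal K$. Since $I(0)=0$, Theorem 1 gives
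$$
I=I_\infty
$$
for every potential and every duration.

For one bath,
$$
I(w)=\max\{w/4,\,-2w\}.
$$
The second law bounds the extracted work by the initial relative entropy, and hence by $H$. The sharp bound in terms of $H$ is $H/2$.

For two baths, suppose that work $a>0$ is extracted through the first group while $b\ge0$ is supplied through the second. In the supremum defining $I_\infty$, we may take $\kappa_1=\kappa_2+2$ with $0\le\kappa_2\le1$. This gives
$$
I(-a,b)=\begin{cases}2a,&b\le3a,\\[4pt]\dfrac{(a+b)^2}{4(b-a)},&b\ge3a .\end{cases}
$$

### B. A particle driven around a ring

Let $M$ be a circle, let $\alpha=f\neq0$ be constant, and let $q_0$ be uniform. The prior releases heat $w_0=f^2T$. Spatially constant functions solve (14) and (16), so $\beta=f/\kappa^2$ and $w(\kappa)=w_0/\kappa^4$. Hence $w_-=w_0/81$, $w_+=\infty$, and
$$
I(w)=\begin{cases}\tfrac14\big(\sqrt w-\sqrt{w_0}\big)^2,&w\ge w_0/81,\\[3pt]\tfrac29w_0-2w,&w\le w_0/81 .\end{cases}
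$$
A low reading is best explained by a weaker force, until that force has dropped to $f/9$. Below this point there is no best explanation, and the cost is approached by ever finer initial fluctuations. For instance, a reading of zero costs $2w_0/9$, whereas switching the force off costs $w_0/4$.

### C. A landscape driven from equilibrium

Let $\alpha=-\nabla U(t,x)$ and $q_0\propto e^{-U(0,\cdot)}$, as in a bit erasure experiment. Measure the total work, so that $e_0=U(0,\cdot)$ and $e_T=U(T,\cdot)$. Then $\mu_0$ and $\mu_T$ are the two equilibrium densities.

The function $e^{-U/2}$ is a ground state of (18) exactly when $\partial_tU$ is constant in space. By Theorem 3, $w_+$ is therefore finite exactly when the protocol starts and ends at rest, meaning that $\partial_t\nabla U=0$ at both times. In that case
$$
w_+=\Delta F+\iint|\nabla\chi|^2\rho,
$$
where $\Delta F$ is the change in equilibrium free energy. Larger readings no longer change the inferred densities. All the excess work is attributed to circulating currents.

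## VI. Conclusions

For overdamped diffusions in a periodic box with constant noise, measured heat can be included in Maximum Caliber and in Schrödinger bridges without a duality gap. Averaging two models changes their heats, but the change can always be undone, without exceeding the average cost, by shaking, initial fluctuations and Maxwell demons. These mechanisms determine the set of multipliers (7). For one bath, the inferred forces follow from linear equations coupled through their boundary values.

Several questions remain. For two or more baths, we have not shown that $P_\lambda$ is smooth, nor decided when optimal models exist for multipliers on the boundary of $\mathcal K$. Unbounded state spaces would require control of mass at infinity. Finally, all three mechanisms rely on fine scales in space or time, so the discrete setting of [3] needs a separate analysis.
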